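\documentclass[12pt]{article}

\usepackage{amsmath, amsthm, amsfonts, amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{tikz}
\usepackage[font=scriptsize, margin=1in]{caption}
\usepackage{enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\def\RR{\mathbb{R}}
\def\EE{\mathbb{E}}
\def\eps{\varepsilon}

\begin{document}

\title{Every Robust Classifier Is Almost Explainable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An anchor explains a prediction by exhibiting a simple region around it on which the classifier is constant, and its coverage is the fraction of the data in that region. We ask whether a classifier whose anchors have large coverage must itself be simple, and we prove that it need not be. Take any data distribution on the unit ball and any classifier with $L$ labels. After the classifier is altered on an $\eps$ fraction of the data, every other prediction that was robust at radius $\gamma$ has an ellipsoidal anchor of coverage $\exp(-\mathrm{polylog}(L/\eps\gamma))$, whatever the dimension. For binary classifiers and uniform data on a high-dimensional sphere, convex anchors attain polynomial coverage. In particular, every convex anchor of a random deep ReLU network in dimension $n$ has coverage $e^{-\Omega(n)}$, yet changing one percent of its predictions gives most points coverage $n^{-O(1)}$.
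\end{abstract}

\section{Introduction}

A model is interpretable when its whole structure can be understood, and it is explainable when each of its predictions can be given a reason that also applies to many other cases. Local explanation methods rest on the hope that the second property is available without the first. Anchors \cite{Ri18} are a leading example: the reason for a prediction is a region on which the prediction stays the same, and the strength of the reason is the size of that region, called its coverage.

There is considerable evidence against this hope. Mullins \cite{Mu19} takes anchors to be balls and proves that the only non-trivial classifier with arbitrarily large anchors at every point is the binary linear classifier, up to a negligible set. On the Boolean cube, a function with a subcube anchor of coverage $2^{-k}$ at every point is a decision tree of depth at most $k^2$ \cite{Bl87}, and a version of this survives when a small fraction of points is excused \cite{Sm02}. Under Gaussian data, a convex label whose complement is a union of halfspaces of constant coverage is close to a polytope with boundedly many facets \cite{De24, Na26}. G\"unther et al.\ \cite{Gu25} state the informal conjecture that only simple functions admit useful local explanations at all data points. The issue is also practical. Bhattacharjee and von Luxburg \cite{Bh24} show that auditing explanations takes a number of samples inversely proportional to their coverage, and they give an example where coverage is exponentially small in the dimension.

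In this paper, we show that large coverage does not force simplicity once the shape of an anchor is allowed to be invariant under linear changes of the features. Under any data distribution, a classifier can be altered on a small fraction of the data so that its other robust predictions have ellipsoidal anchors of large coverage. The coverage is quasi-polynomial in the robustness radius and does not depend on the dimension or on the complexity of the classifier. These anchors are exact, so they would be accepted even by a verifier with full access to the model.

The closest earlier results manipulate feature attributions by changing a model away from the data \cite{Sl20, An20}. That strategy does not suffice here, because an anchor must contain real data and must be correct at every one of its points. Our construction is instead inspired by Nikodym's set \cite{Ni27}, a set of full measure in the square, each point of which lies on a line that meets the set nowhere else. We build a quantitative, many-colored analog that works for an arbitrary measure in any dimension.

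The remainder is organized as follows. Section \ref{s:classifiers} fixes the framework, and Section \ref{s:coverage} defines coverage and states the primary result. In Section \ref{s:painted}, we introduce painted classifiers, and, in Section \ref{s:large}, we prove that they have large anchors. Section \ref{s:sphere} obtains polynomial coverage on the sphere and shows that explainable classifiers can be far from every small model. Section \ref{s:networks} treats neural networks, and Section \ref{s:conclusion} concludes.

\section{Classifiers, Data, and Robustness} \label{s:classifiers}

As in \cite{Mu19}, a \emph{classifier} $P$ is a partition of $\RR^n$. We take the partition to consist of $L \geq 2$ numbered Borel sets, called \emph{labels}, and we write $P(x)$ for the number of the label containing $x$. All of our classifiers are ordinary in the sense of \cite{Mu19}: no point is removed from the feature space.

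A \emph{data distribution} is a Borel probability measure $\mu$ on the closed unit ball of $\RR^n$. It may have a density, live on a manifold, or be the empirical measure of a sample. We say that $x$ is \emph{$\gamma$-robust} for $P$ if $P$ is constant on the open ball $B(x,\gamma)$. If the decision boundary of $P$ is $\mu$-null, then the mass of the $\gamma$-robust points tends to one as $\gamma \to 0$. Our results are meaningful when $\gamma$ is as small as $n^{-100}$, so the robustness we need is far weaker than resistance to adversarial examples.

We write $|\cdot|$ for the euclidean norm. Unless stated otherwise, $c$ and $C$ denote positive absolute constants that may change from line to line, and constants in $O(\cdot)$ are absolute.

\section{Explainability by Probabilistic Coverage} \label{s:coverage}

An \emph{anchor} for $x$ with respect to $P$ is an open convex set $A$ that contains $x$ and on which $P$ is constant. As in \cite{Mu19}, the point $x$ may lie anywhere in $A$. That paper uses balls and measures them by their radius, and it notes that a change of scale in the features turns balls into ellipsoids. To remove this dependence on scale, we admit ellipsoids, and we follow \cite{Ri18} in defining the \emph{coverage} of $A$ to be $\mu(A)$.

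A $\gamma$-robust point always has the anchor $B(x,\gamma)$, but its coverage can be as small as $\gamma^n$. Can a small change to the classifier do better? One might reserve a small region of the data for each label and join every point to the region of its own label by a thin cone. There are two obstacles. Cones of different labels cross, and the cones together sweep out the data whose labels we meant to preserve.

The primary result of this paper is that both obstacles can always be overcome. For an ellipsoid $E$, let $\gamma E$ denote $E$ shrunk by the factor $\gamma$ about its center.

\begin{thm} \label{t:main}
Let $\mu$ be a data distribution, let $P$ be a classifier with $L$ labels, and let $0 < \eps, \gamma \leq 1/2$. Put $k = \log(L/\eps\gamma)$. There are a classifier $P'$ with $L$ labels and a set $Z$ with $\mu(Z) \leq \eps$ such that $P' = P$ outside $Z$, and every $x \notin Z$ that is $\gamma$-robust for $P$ has an anchor $E$ with respect to $P'$ that is an ellipsoid and satisfies
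\[
  \mu(E) \;\geq\; \mu(\gamma E) \;\geq\; \exp\left( -C k^2 \log^2 (Lk/\eps) \right).
\]
\end{thm}

For fixed $L$ and $\eps$, and $\gamma = n^{-O(1)}$, the coverage is $\exp(-O((\log n \log\log n)^2))$. The bound on the smaller ellipsoid $\gamma E$ will let us replace ellipsoids by affine copies of any convex shape.

\section{Painted Classifiers} \label{s:painted}

We obtain $P'$ by painting over $P$ with sparse random patches of many sizes, with the larger patches on top. Each patch is the preimage of a cube under a Gaussian projection, as in locality-sensitive hashing \cite{Da04}, and the layering resembles the dead leaves model \cite{Ma68}. A typical point is left unpainted. Nevertheless, in a few directions, the ray from that point runs through an unbroken chain of ever larger patches of its own label. Figure \ref{g:ray} illustrates this.

\begin{figure}[h]
  \centering
  \begin{tikzpicture}[scale=0.8]
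    \foreach \a in {0.25,0.5,1,2,4} {
      \filldraw[fill=blue!20, draw=gray] (0.9*\a,-0.6*\a) rectangle (2.1*\a,0.6*\a);
    }
    \filldraw[fill=red!25, draw=gray] (-1.4,0.6) rectangle (-0.8,1.2);
    \filldraw[fill=red!25, draw=gray] (0.1,-2.1) rectangle (1.3,-0.9);
    \draw[thick] (3.9,0) ellipse (4 and 0.15);
    \fill (0,0) circle (1.5pt) node[left=3pt] {$x$};
    \fill (3.9,0) circle (1.5pt) node[above=4pt] {$y_0$};
  \end{tikzpicture}
  \caption{An Anchor Carried by a Chain of Patches. The anchor is thin only in the few directions that the patches depend on.}
  \label{g:ray}
\end{figure}

Fix $\mu, P, \eps, \gamma, k$ as in Theorem \ref{t:main}. For a large absolute constant $C_0$, set
\[
  m = \lceil C_0 \log(Lk/\eps) \rceil, \qquad q = e^{-m/100}, \qquad a_j = 4 \cdot 2^{-j/m} \quad (j \geq 0).
\]
Let $J$ be least such that $a_J \leq \gamma^4/256$, and write $\kappa = a_J$. Then $m = O(k)$, $J = O(mk)$, and $\log(1/\kappa) = O(k)$. By taking $C_0$ large, we can make $JmLq/\eps$ smaller than any given absolute constant.

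For each \emph{level} $j = 1, \ldots, J$, let $G_j$ be an $m \times n$ matrix of standard Gaussians and put $\Phi_j(p) = G_j p / a_j$. For each level $j$ and each label $\ell$, take a Poisson process of intensity $q$ in $\RR^m$. The open axis-parallel cubes of side one centered at its points are the \emph{$\ell$-cubes} of level $j$. All of these choices are independent. We write $G$ for the $mJ \times n$ matrix obtained by stacking $G_1, \ldots, G_J$.

A point $p$ is \emph{painted $\ell$ at level $j$} if $\Phi_j(p)$ lies in an $\ell$-cube of level $j$. The \emph{painted classifier} $P'$ gives $p$ the label it is painted at the least level where it is painted, with ties going to the least label. If $p$ is never painted, then $P'(p) = P(p)$. Observe that each fixed point is painted with probability at most $JLq$.

Now fix a point $x$ and put $\ell = P(x)$. Let $D = [-1/m, 1/m]^m$. We say that a vector $u$ with $|u| \leq 2$ \emph{passes level $j$} if
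\begin{enumerate}[(a)]
  \item $|G_j u| \leq 3\sqrt{m}$;
  \item one $\ell$-cube of level $j$ contains $\Phi_j(x + tu) + D$ for all $t \in [a_j, a_{j-1}]$;
  \item no cube of level $j$ with another label meets $\Phi_j(x+tu) + D$ for any $|t| \leq a_{j-1}$.
\end{enumerate}
A single direction passes with probability only about $q$. The next lemma shows that, among many well-separated directions, it is very likely that some pass.

\begin{lem} \label{l:level}
Let $\nu$ be a probability measure on $\{ |u| \leq 2 \}$ that gives mass at most $q^2$ to every closed ball of radius $1/2$. With probability at least $1 - CmLq$, the vectors that pass level $j$ have $\nu$-mass at least $q^2$.
\end{lem}

\begin{proof}
Write $v = G_j u$ and $z = \Phi_j(x)$, so that $\Phi_j(x+tu) = z + (t/a_j)v$. By Gaussian concentration, (a) fails for a given $u$ with probability at most $e^{-m/8}$. If $|u - u'| > 1/2$, then the coordinates of $v - v'$ are independent Gaussians of variance at least $1/4$, so $\Vert v - v' \Vert_\infty \leq 1$ with probability at most $0.96^m \leq q^4$. The remaining pairs $(u,u')$ have $\nu \otimes \nu$-mass at most $q^2$. By Markov's inequality, with probability at least $1 - 2q$,
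\[
  \nu\{ \text{(a) holds} \} \geq 1/2 \qquad \text{and} \qquad \nu \otimes \nu \{ \Vert v - v' \Vert_\infty \leq 1 \} \leq 2q^2.
\]
Fix such a $G_j$, so that only the cubes remain random.

Suppose $u$ satisfies (a), which implies $\Vert v \Vert_1 \leq 3m$. Condition (b) asks that the center of some $\ell$-cube lie in a certain box, which is contained in the unit cube centered at $z + v$. Since $a_{j-1}/a_j \leq 1 + 1/m$, the sides of this box have lengths at least $1 - (2 + |v_i|)/m$. The numbers $(2+|v_i|)/m$ are at most $1/2$ and sum to at most $5$, so the box has volume at least $e^{-10}$. Hence (b) has probability between $cq$ and $q$. Moreover, the events (b) for $u$ and $u'$ are independent when $\Vert v - v' \Vert_\infty > 1$, because the two boxes are then disjoint.

Let $X$ be the $\nu$-mass of the vectors satisfying (a) and (b). We have shown that $\EE X \geq cq$ and $\mathrm{Var}\, X \leq 2q^2 \cdot q$. By Chebyshev's inequality, $X \geq \EE X/2$ except with probability $Cq$.

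Condition (c) can fail only if a cube of another label is centered in the Minkowski sum of the segment $z + [-2,2]v$ and a centered cube of side $1 + 2/m$. Under (a), this set has volume
\[
  (1 + 2/m)^m + 4 \Vert v \Vert_1 (1+2/m)^{m-1} \leq 100m.
\]
Let $X'$ be the $\nu$-mass of the vectors satisfying (a) and (b) but not (c). Cubes of different labels are independent, so $\EE X' \leq 100 mLq \, \EE X$. Thus $X' \leq \EE X/4$ except with probability $400mLq$. Outside the exceptional events, the passing vectors have mass $X - X' \geq \EE X/4$, which is at least $q^2$ when $C_0$ is large.
\end{proof}

\section{Large Pointwise Coverage} \label{s:large}

In this section, we prove Theorem \ref{t:main} by way of three lemmas. The first cuts an arbitrary distribution into pieces that are either tiny or well spread, using a pigeonhole argument familiar from geometric measure theory. The second finds, within a spread piece, directions that pass every level. The third turns such a direction into an ellipsoid.

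Put $\beta = q^{2J}$, and let $I$ be the least positive integer with
\begin{equation} \label{e:I}
  4^{1-I} \left( \gamma^{-2} + m^3 J \kappa^{-2} \right) \leq \gamma^2 q / 2.
\end{equation}
Note that $I = O(k)$. A Borel set $Y$ is \emph{tiny} if it lies in a closed ball of radius $2^{-I}$. It is \emph{spread at scale $r$} if it lies in a closed ball of radius $r \leq 1$ and $\mu(Y \cap B) \leq \beta \mu(Y)$ for every closed ball $B$ of radius $r/2$.

\begin{lem} \label{l:pieces}
There are finitely many disjoint Borel sets, each tiny or spread and each of mass at least $\eps \beta^I/2$, whose union has mass at least $1 - \eps/2$.
\end{lem}

\begin{proof}
We choose the pieces one at a time. Suppose that the part $Y$ of the unit ball not yet used has mass greater than $\eps/2$, and start with $r = 1$. If $Y$ is not spread at scale $r$, then some ball $B$ of radius $r/2$ has $\mu(Y \cap B) > \beta\mu(Y)$. Replace $Y$ by $Y \cap B$ and $r$ by $r/2$. After at most $I$ replacements, $Y$ is spread or tiny and has mass at least $\eps\beta^I/2$, and we take it as the next piece. This lower bound on the mass ensures that the procedure terminates.
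\end{proof}

\begin{lem} \label{l:all}
Let $Y$ have positive mass and be spread at scale $r$, and let $x \in Y$. With probability at least $1 - CJmLq$, the points $y \in Y$ for which $(y-x)/r$ passes every level have mass at least $\beta\mu(Y)$.
\end{lem}

\begin{proof}
Let $Y_j$ be the set of $y \in Y$ for which $(y-x)/r$ passes levels $1, \ldots, j$. Condition on the first $j-1$ levels, and suppose that $\mu(Y_{j-1}) \geq q^{2(j-1)}\mu(Y)$. Let $\nu$ be the law of $(y-x)/r$ when $y$ is drawn from $\mu$ conditioned on $Y_{j-1}$. Every closed ball of radius $1/2$ has $\nu$-mass at most $\beta q^{-2(j-1)} \leq q^2$. Level $j$ is independent of the earlier levels, so Lemma \ref{l:level} gives $\mu(Y_j) \geq q^{2j}\mu(Y)$ except with probability $CmLq$. Summing the failure probabilities over $j$ completes the proof.
\end{proof}

\begin{lem} \label{l:ellipsoid}
Suppose that $x$ is $\gamma$-robust for $P$, that $u$ passes every level, and that $0 < r \leq 1$. Put $y_0 = x + ru$. Then $x$ has an ellipsoidal anchor $E$ with respect to $P'$ such that $\gamma E$ contains every $y$ with $|y - y_0| \leq 2r$ and $|G(y - y_0)| \leq \gamma\kappa/2m$.
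\end{lem}

\begin{proof}
Define
\[
  Q(w) = \left( \frac{\gamma}{4r} \right)^2 |w|^2 + \left( \frac{m}{\kappa} \right)^2 |Gw|^2, \qquad
  E = \{ y_0 - \tau (r + \kappa) u + w \;:\; \tau^2 + Q(w) < 1 \}.
\]
This set is the image of an open ellipsoid in $\RR^{1+n}$ under a surjective affine map, so it is an open ellipsoid centered at $y_0$. Taking $\tau = r/(r+\kappa)$ and $w = 0$ shows that $x \in E$. For $y$ as in the statement, $Q(y - y_0) \leq \gamma^2/2$, so $y \in \gamma E$.

It remains to show that $P'$ equals $\ell = P(x)$ on $E$. A point of $E$ has the form $p = x + tu + w$ with $t = r - \tau(r+\kappa) \in (-\kappa, 4)$. Since $|Gw| < \kappa/m$, we have $\Phi_j(p) \in \Phi_j(x+tu) + D$ at every level $j$.

Suppose first that $t \geq \kappa$, so that $t \in [a_j, a_{j-1}]$ for some level $j$. By (b), $p$ is painted $\ell$ at level $j$. By (c), it is painted with no other label at any level $i \leq j$. Hence $P'(p) = \ell$.

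Suppose instead that $|t| < \kappa$. By (c), $p$ is painted with no other label at any level, so it suffices to show that $P(p) = \ell$. Observe that
\[
  Q(w) < 1 - \tau^2 \leq 2(1-\tau) = \frac{2(t+\kappa)}{r+\kappa} \leq \frac{4\kappa}{r}.
\]
Therefore $|w| < 8\sqrt{r\kappa}/\gamma \leq \gamma/2$, and $|p - x| \leq 2\kappa + |w| < \gamma$. Robustness gives $P(p) = \ell$.
\end{proof}

We can now assemble the primary result.

\begin{proof}[Proof of Theorem \ref{t:main}]
Take the pieces given by Lemma \ref{l:pieces}. For each point $x$ of a piece $Y$, we describe an event of probability at least $1 - CJmLq$ on which $x$, if it is $\gamma$-robust, has a suitable anchor.

Suppose that $Y$ is spread at scale $r$, and consider the event of Lemma \ref{l:all}. By (a), each point $y$ counted there satisfies $|G(y-x)| \leq 3\sqrt{mJ}$. The ball of this radius in $\RR^{mJ}$ can be covered by
\[
  N \leq \left( \frac{Cm\sqrt{mJ}}{\gamma\kappa} \right)^{mJ} = \exp(O(mJk))
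\]
balls of diameter $\gamma\kappa/2m$. One of these contains $G(y-x)$ for a set of counted points of mass at least $\beta\mu(Y)/N$. Let $y_0$ be any point of this set. Lemma \ref{l:ellipsoid}, with $u = (y_0 - x)/r$, gives an anchor with $\mu(\gamma E) \geq \beta\mu(Y)/N$.

Suppose that $Y$ is tiny. Let $Q_0(w) = |w|^2/\gamma^2 + (m/\kappa)^2|Gw|^2$ and $E = \{ x + w : Q_0(w) < 1 \}$, so that $E \subseteq B(x,\gamma)$. Except with probability $e^2JLq$, no cube of any level $j$ meets $\Phi_j(x) + D$. In that case $E$ is unpainted, and it is an anchor if $x$ is $\gamma$-robust. For $y \in Y$, inequality \eqref{e:I} gives $\EE\, Q_0(y-x) \leq \gamma^2q/2$. By Markov's inequality, $\mu(\gamma E) \geq \mu(Y)/2$ except with probability $q$.

In both cases,
\[
  \mu(\gamma E) \geq \frac{\eps \beta^{I+1}}{2N} = \exp(-O(mJk)) \geq \exp(-O(m^2k^2)),
\]
which is the required bound. Let $Z$ consist of the painted points, the points whose event fails, and the points in no piece. By Fubini's theorem, $\EE\,\mu(Z) \leq JLq + CJmLq + \eps/2$, and this is at most $\eps$ when $C_0$ is large. Some outcome of the painting therefore has $\mu(Z) \leq \eps$.
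\end{proof}

These anchors are simple to define. Each is given by one quadratic inequality whose matrix is a multiple of the identity plus a matrix of rank at most $mJ + 1 = O(k^3)$. Choosing a different shape, such as oblique boxes or simplices, does not escape the theorem.

\begin{cor}
Let $K \subset \RR^n$ be a non-empty bounded open convex set. If $\gamma \leq 1/n$, then the anchors in Theorem \ref{t:main} may be replaced by affine images of $K$ with the same lower bound on coverage.
\end{cor}

\begin{proof}
By John's theorem \cite{Jo48}, after an affine map we have $B(0,1/n) \subseteq K \subseteq B(0,1)$, and the closure of $K$ contains a unit vector $e$. Then $K$ contains the half-open segment $[0,e)$. Map $B(0,1)$ affinely onto $E$, after a rotation chosen so that $x$ lies on the image of this segment. The image of $K$ lies in $E$ and contains both $x$ and $\gamma E$.
\end{proof}

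Coverage must decay at least linearly in $\gamma$. To see this, let $\mu$ be uniform on $[-1,1]$, and let $P$ alternate between two labels on intervals of length $\gamma/\eps$, where $\gamma \leq \eps$. All but $O(\eps)$ of the mass is $\gamma$-robust. If $P'$ is constant on a subinterval of length at least $4\gamma/\eps$, then it differs from $P$ on at least a quarter of that interval. A finite family of intervals has a subfamily with the same union that covers no point more than twice. So, if $P'$ differs from $P$ on mass at most $\eps$, the points with an anchor of coverage at least $2\gamma/\eps$ have mass at most $8\eps$.

\section{Normalized Features} \label{s:sphere}

When the data are uniform on a sphere, the quasi-polynomial bound improves to a polynomial one. Here the inside of the ball carries no data and can be relabeled freely, as in \cite{Sl20, An20}. Moreover, the norm of a point on a chord reveals how far it is from the end of the chord.

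\begin{thm} \label{t:sphere}
Let $\mu$ be uniform on the unit sphere, let $P$ be a binary classifier, and let $0 < \eps, \gamma \leq 1/2$ satisfy $\eps\gamma \geq e^{-cn}$. There are a binary classifier $P'$ and a set $Z$ with $\mu(Z) \leq \eps$ such that $P' = P$ outside $Z$, and every $x \notin Z$ that is $\gamma$-robust for $P$ has an anchor with respect to $P'$ of coverage at least $(\eps\gamma)^C$.
\end{thm}

\begin{proof}
Rescale so that the sphere has radius $\sqrt n$, and call the labels $\pm1$. Let $T = \sqrt{2\log(4/\eps)}$, $d_j = (2/3)^j$, and $\sigma_j = 0.9d_j$. In this proof, $J$ is the least integer with $d_J \leq \gamma/3$. Define the \emph{depth} of $p$ as $\Delta(p) = (1 - |p|^2/n)/2$, and set
\[
  P'(p) =
  \begin{cases}
    \mathrm{sign}(p_n) & \text{if } |p_n| > T, \\
    (-1)^{\lfloor p_j/\sigma_j \rfloor} & \text{if } |p_n| \leq T \text{ and } d_j < \Delta(p) \leq d_{j-1}, \text{ where } 1 \leq j \leq J, \\
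    P(p) & \text{otherwise.}
  \end{cases}
\]
Let $Z$ be the complement of the set of points $x$ on the sphere with $|x_n| < T$ and $\sum_{j \leq J} x_j^2 \leq C\log(1/\eps\gamma)$. Concentration on the sphere gives $\mu(Z) \leq \eps$. Points of the sphere have depth zero, so $P' = P$ outside $Z$.

Let $x \notin Z$ be robust, with label $\ell$. The function $(-1)^{\lfloor \cdot \rfloor}$ equals $\ell$ on an open unit interval centered at $x_j/\sigma_j + e_j$ for some $|e_j| \leq 1$. Let $Y$ be the compact convex set of points $y$ such that
\[
  |y|^2 \leq n, \quad |\langle x,y \rangle| \leq \frac{n}{20}, \quad 40T \leq \ell y_n \leq 40T+1, \quad \left| y_j - x_j - \frac{2e_j}{3} \right| \leq \frac1{16} \ \ (j \leq J).
\]
We claim that $P' = \ell$ on a neighborhood of $p = x + s(y-x)$ for all $y \in Y$ and $s \in [0,1]$.

If $s \geq 1/20$, then $\ell p_n > T$ and the claim holds. Suppose that $s < 1/20$. Since $\ell p_n > -T$, the first rule cannot give the wrong label near $p$. Moreover,
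\[
  \Delta(p) = s\left(1 - \frac{\langle x,y \rangle}{n}\right) - \frac{s^2|y-x|^2}{2n} \in [0.85s, \, 1.05s].
\]
If $\Delta(p) \in [d_j, d_{j-1}]$, then $s/\sigma_j \in [1,2]$, and so
\[
  \left| \frac{p_j}{\sigma_j} - \frac{x_j}{\sigma_j} - e_j \right| = \left| \frac{s}{\sigma_j}(y_j - x_j) - e_j \right| \leq \frac13 + \frac18 < \frac12.
\]
Hence the second rule gives $\ell$ wherever it applies near $p$. If $\Delta(p) \leq d_J$, then $|p-x| \leq 2s\sqrt n < \gamma\sqrt n$, so the third rule also gives $\ell$ wherever it applies near $p$. This proves the claim. By compactness, a sufficiently small open euclidean neighborhood of the convex hull of $x$ and $Y$ is an anchor for $x$.

It remains to bound $\mu(Y)$. The last two conditions defining $Y$ confine $z = (y_1, \ldots, y_J, y_n)$ to a box of volume $8^{-J}$ on which $|z|^2 \leq C\log(1/\eps\gamma)$. If $c$ is small, then $J + 3 \leq n/2$ and $|z|^2 \leq n/2$ on this box. The density of $z$ is proportional to $(1 - |z|^2/n)^{(n-J-3)/2}$. This expression is at most $e^{-|z|^2/4}$ on its support and at least $e^{-|z|^2}$ on the box, so the box has mass at least $(\eps\gamma)^{C}$. The condition on $\langle x,y \rangle$ removes mass at most $2e^{-n/800}$, which is less than half of this when $c$ is small.
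\end{proof}

It follows that an explainable classifier need not be close to any interpretable model.

\begin{cor} \label{c:complex}
Let $n$ be large, let $\mu$ be uniform on the unit sphere, and let $\mathcal H$ be any class of binary classifiers with VC dimension at most $c2^n$. There is a classifier that has anchors of coverage at least $n^{-C}$ at $98\%$ of the sphere and disagrees with every member of $\mathcal H$ on at least $10\%$ of the sphere.
\end{cor}

\begin{proof}
Consider the classifiers that are constant on each of the $2^n$ orthants. For each of them, all but $O(n^{-1/2})$ of the sphere is $n^{-2}$-robust. By the Gilbert--Varshamov bound, there are $\exp(\Omega(2^n))$ of them that pairwise disagree on mass at least $0.4$. Apply Theorem \ref{t:sphere} to each with $\eps = 0.01$. If every resulting classifier were within $0.1$ of $\mathcal H$, then $\mathcal H$ would have $\exp(\Omega(2^n))$ members that pairwise disagree on mass at least $0.18$. A class of VC dimension $d$ has at most $e^{O(d)}$ such members \cite{Ha95}, which is a contradiction for small $c$.
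\end{proof}

The class $\mathcal H$ may contain all oblique decision trees and all ReLU networks of a given size $2^{o(n)}$. By comparison, subcube anchors of coverage $n^{-C}$ at every point of the Boolean cube yield a decision tree of depth $O(\log^2 n)$.

\section{Explaining Neural Networks} \label{s:networks}

One may wonder whether the alteration is needed for familiar models. In this section, we show that it is: a random deep network has no large anchor of any convex shape, at any point. Known results on adversarial examples in random networks \cite{Da20, Ba21} bound the balls centered at a typical point. Here the anchor may be any convex set, chosen with knowledge of the weights.

Fix a depth $d \geq 1$, on which constants may now depend. Let $\phi(t) = \max(t,0)$, applied coordinatewise, and define
\[
  h(x) = \phi(W_d\, \phi( \cdots \phi(W_1x))), \qquad f(x) = \langle v, h(x) \rangle.
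\]
The $W_i$ are $n \times n$ matrices with $N(0,2/n)$ entries, the vector $v$ has $N(0,1/n)$ entries, and all entries are independent. The \emph{network classifier} has labels $\{f > 0\}$ and $\{f \leq 0\}$. For a linear subspace $V$, let $g_V$ denote a standard Gaussian vector in $V$.

We need two lemmas. The first shows that a function that is non-negative on a large convex set cannot have a very negative average on any subspace. It uses a section through the barycenter, in the manner of Spingarn \cite{Sp93}. The second finds subspaces on which the network has large averages of either sign.

\begin{lem} \label{l:section}
Let $F$ be $\Lambda$-Lipschitz on $\RR^n$ and non-negative on a closed convex set $K$ of standard Gaussian measure $e^{-\theta}$. Then $\EE F(g_V) \geq -2\Lambda\sqrt{2\theta}$ for every subspace $V$.
\end{lem}

\begin{proof}
For $w \in V^\perp$, let $\psi(w) = \Pr(g_V + w \in K)$. This function is log-concave by Pr\'ekopa's theorem. Let $\nu$ be the probability measure with density $e^\theta\psi$ relative to the Gaussian measure on $V^\perp$. Its relative entropy $H = \theta + \int \log\psi \, d\nu$ lies in $[0,\theta]$. By the variational formula for entropy, applied to linear functions, the barycenter $\bar w$ of $\nu$ satisfies $|\bar w|^2 \leq 2H \leq 2\theta$. By Jensen's inequality, $\log\psi(\bar w) \geq H - \theta \geq -\theta$. Hence $F(g_V) \geq -\Lambda\sqrt{2\theta}$ with probability at least $e^{-\theta}$. The conclusion follows from the concentration inequality $\Pr(F(g_V) \geq \EE F(g_V) + a) \leq e^{-a^2/2\Lambda^2}$.
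\end{proof}

\begin{lem} \label{l:subspaces}
With probability at least $1 - Ce^{-cn}$ over the weights, $f$ is $C$-Lipschitz and there are subspaces $V_+, V_-$ with $\EE f(g_{V_+}) \geq c\sqrt n$ and $\EE f(g_{V_-}) \leq -c\sqrt n$.
\end{lem}

\begin{proof}
Except with probability $Ce^{-cn}$, each $W_i$ has operator norm at most $4$ and $|v| \leq 2$. This gives the Lipschitz bound.

For $S \subset \{1, \ldots, n\}$ of size $\lfloor n/2 \rfloor$, let $V_S$ be the common kernel of the rows of $W_1$ indexed by $S$. Let $b_S = \EE\, h(g_{V_S})$ with the weights held fixed, so that $\EE f(g_{V_S}) = \langle v, b_S \rangle$. We show that exponentially many of the vectors $b_S$ are far apart.

Fix $S$ and $S'$, possibly equal, and put $\alpha = 1 - |S \cup S'|/n$. Given the weights, draw $x = g_{V_S}$ and $x' = g_{V_{S'}}$ independently. We write $\approx$ for an approximation that holds to any fixed accuracy outside an event of exponentially small probability in the weights and in $x, x'$. We have $|x|^2/n \approx |x'|^2/n \approx 1/2$ and $\langle x,x' \rangle/n \approx 0$. The rows of $W_1$ outside $S$ are independent of $x$, and those outside $S \cup S'$ are independent of the pair $(x,x')$. Bernstein's inequality therefore gives
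\[
  \frac{|\phi(W_1x)|^2}{n} \approx \frac{|\phi(W_1x')|^2}{n} \approx \frac14, \qquad \frac{\langle \phi(W_1x), \phi(W_1x') \rangle}{n} \approx \frac{\alpha}{2\pi}.
\]
By the same inequality, each later layer approximately preserves the two norms and sends a correlation $\rho$ to $\xi(\rho) = 2\,\EE\,\phi(g)\phi(g')$, where $g, g'$ are standard Gaussians with correlation $\rho$. The function $\xi$ is the arc-cosine kernel \cite{Ch09}, which is continuous and strictly increasing on $[0,1]$. Writing $\Xi$ for its $(d-1)$-fold iterate, we obtain
\begin{equation} \label{e:kernel}
  \langle h(x), h(x') \rangle / n \approx \Xi(2\alpha/\pi)/4.
\end{equation}
By Markov's inequality, outside an exponentially unlikely set of weights, the conditional probability that \eqref{e:kernel} fails is exponentially small. Since $|h(x)| \leq 4^d|x|$, the Cauchy--Schwarz inequality lets us average \eqref{e:kernel} over $x$ and $x'$. Thus $\langle b_S, b_{S'} \rangle/n \approx \Xi(2\alpha/\pi)/4$.

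When $S = S'$, we have $\alpha \geq 1/2$. When $|S \cup S'| \geq 2n/3$, we have $\alpha \leq 1/3$. As $\Xi$ is strictly increasing, each pair of the latter kind satisfies $|b_S - b_{S'}|^2 \geq cn$ except with probability $Ce^{-c_1n}$. For a sufficiently small $c_2 < c_1/4$, a random choice gives a family of $\lceil e^{c_2n} \rceil$ sets in which all distinct pairs are of this kind. By a union bound, all of these pairs are separated simultaneously.

The vector $v$ is independent of the $b_S$, and $|b_S| \leq C\sqrt n$. So the variables $\langle v, b_S \rangle$ form a centered Gaussian process with variances at most $C$ and pairwise $L^2$ distances at least $c$. Sudakov's inequality shows that its maximum has mean at least $c\sqrt n$. By Gaussian concentration, the maximum is at least half of its mean except with probability $e^{-cn}$. The minimum is handled by symmetry.
\end{proof}

\begin{thm} \label{t:networks}
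Let $\mu$ be uniform on the unit sphere, and let $P$ be the network classifier. With probability tending to one as $n \to \infty$, both of the following hold.
\begin{enumerate}[(i)]
  \item Every anchor with respect to $P$ has coverage at most $e^{-cn}$.
  \item Some classifier that agrees with $P$ on $99\%$ of the sphere has anchors of coverage at least $n^{-C}$ at $98\%$ of the sphere.
\end{enumerate}
\end{thm}

\begin{proof}
Let $A$ be an anchor with $\mu(A) > 0$, and let $K$ be the closed convex cone it generates. Since $f$ is positively homogeneous, either $f$ or $-f$ is non-negative on $K$. The Gaussian measure $e^{-\theta}$ of $K$ equals $\mu(K)$, which is at least $\mu(A)$. Lemmas \ref{l:section} and \ref{l:subspaces} give $\theta \geq cn$, which proves (i).

For a fixed unit vector $x$, we have $|h(x)| \geq 1/2$ with probability tending to one. Given $h(x)$, the value $f(x)$ is a centered Gaussian with variance $|h(x)|^2/n$. Hence $|f(x)| \geq 1/n$ with probability tending to one. By Fubini's theorem, Markov's inequality, and the Lipschitz bound, with probability tending to one at least $99\%$ of the sphere is $n^{-2}$-robust. Theorem \ref{t:sphere} with $\eps = 0.01$ now gives (ii).
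\end{proof}

\section{Conclusion} \label{s:conclusion}

We have shown that every robust classifier is close to one whose predictions have exact ellipsoidal explanations of large coverage, under any data distribution and in any dimension. For a random deep network, a one percent change raises the coverage of convex anchors from exponentially small to polynomially small. Exactness and coverage therefore cannot, on their own, certify that a model is simple. The anchors we construct are true statements about the altered model, but they draw their mass from the small set of data that was overwritten.

Our construction relies on anchors that overlap and that may be stretched in arbitrary directions. It does not apply to balls or to axis-parallel boxes, which suggests that such restrictions matter to any audit based on coverage. One quantitative gap remains: for general distributions, we do not know whether the quasi-polynomial bound of Theorem \ref{t:main} can be made polynomial in $\gamma$.

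\begin{thebibliography}{99}

\bibitem{An20} C.~J. Anders, P.~Pasliev, A.-K. Dombrowski, K.-R. M\"uller, and P.~Kessel. Fairwashing explanations with off-manifold detergent. In \emph{ICML}, 2020.

\bibitem{Ba21} P.~Bartlett, S.~Bubeck, and Y.~Cherapanamjeri. Adversarial examples in multi-layer random ReLU networks. In \emph{NeurIPS}, 2021.

\bibitem{Bh24} R.~Bhattacharjee and U.~von Luxburg. Auditing local explanations is hard. In \emph{NeurIPS}, 2024.

\bibitem{Bl87} M.~Blum and R.~Impagliazzo. Generic oracles and oracle classes. In \emph{FOCS}, 1987.

\bibitem{Ch09} Y.~Cho and L.~K. Saul. Kernel methods for deep learning. In \emph{NIPS}, 2009.

\bibitem{Da20} A.~Daniely and H.~Schacham. Most ReLU networks suffer from $\ell^2$ adversarial perturbations. In \emph{NeurIPS}, 2020.

\bibitem{Da04} M.~Datar, N.~Immorlica, P.~Indyk, and V.~S. Mirrokni. Locality-sensitive hashing scheme based on $p$-stable distributions. In \emph{SoCG}, 2004.

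\bibitem{De24} A.~De, S.~Nadimpalli, R.~O'Donnell, and R.~A. Servedio. Sparsifying suprema of Gaussian processes. arXiv:2411.14664, 2024.

\bibitem{Gu25} E.~G\"unther, B.~Szabados, R.~Bhattacharjee, S.~Bordt, and U.~von Luxburg. When are local post-hoc explanations informative? arXiv:2508.11441, 2025.

\bibitem{Ha95} D.~Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. \emph{Journal of Combinatorial Theory, Series A} 69 (1995), 217--232.

\bibitem{Jo48} F.~John. Extremum problems with inequalities as subsidiary conditions. In \emph{Studies and Essays Presented to R.~Courant}, Interscience, 1948.

\bibitem{Ma68} G.~Matheron. Mod\`ele s\'equentiel de partition al\'eatoire. Technical report, Centre de Morphologie Math\'ematique, 1968.

\bibitem{Mu19} B.~Mullins. Identifying the most explainable classifier. arXiv:1910.08595, 2019.

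\bibitem{Na26} S.~Nadimpalli. Optimal sparsification of Gaussian processes. arXiv:2606.19763, 2026.

\bibitem{Ni27} O.~Nikodym. Sur la mesure des ensembles plans dont tous les points sont rectilin\'eairement accessibles. \emph{Fundamenta Mathematicae} 10 (1927), 116--168.

\bibitem{Ri18} M.~T. Ribeiro, S.~Singh, and C.~Guestrin. Anchors: High-precision model-agnostic explanations. In \emph{AAAI}, 2018.

\bibitem{Sl20} D.~Slack, S.~Hilgard, E.~Jia, S.~Singh, and H.~Lakkaraju. Fooling LIME and SHAP: Adversarial attacks on post hoc explanation methods. In \emph{AIES}, 2020.

\bibitem{Sm02} C.~Smyth. Reimer's inequality and Tardos' conjecture. In \emph{STOC}, 2002.

\bibitem{Sp93} J.~E. Spingarn. An inequality for sections and projections of a convex set. \emph{Proceedings of the American Mathematical Society} 118 (1993), 1219--1224.

\end{thebibliography}

\end{document}
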